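# Optimized Schwarz methods for the optimal control of advection-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unconstrained linear-quadratic control problems with distributed control and observation, control cost $\nu$, and a state operator that is accretive on each subdomain but need not be self-adjoint. We compare the non-overlapping Robin-Schwarz algorithm for the control problem, with parameter $re^{-i\pi/4}$, to the algorithm for the state equation shifted by $\nu^{-1/2}$, with parameter $r$. On every partition, the numbers of iterations needed to halve the error agree within a factor 4. For a fixed divergence-free Lipschitz flow, a fixed polyhedral partition and a hybridized discontinuous Galerkin scheme on quasi-uniform meshes, we then give an explicit parameter with convergence factor at most $1-c\sqrt h$, uniformly for viscosities and control costs in $(0,1]$. In contrast, the classical overlapping algorithm can diverge, even for a constant flow.

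## 1 Introduction

Consider a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, a Lipschitz field $b$ with $\operatorname{div}b=0$, and the operator $\mathcal L=-\varepsilon\Delta+b\cdot\nabla$, $\varepsilon>0$. Given $f,z\in L^2(\Omega)$ and $\nu>0$, we study

$$\min_{u\in L^2(\Omega)}\int_\Omega|y-z|^2+\nu\int_\Omega|u|^2,\qquad \mathcal Ly=f+u,\quad y\in H^1_0(\Omega).\tag{1}$$

The minimizer is $u=-p/\nu$, where $p\in H_0^1(\Omega)$ solves $\mathcal L^*p=y-z$. Set $\sigma=\nu^{-1/2}$. In terms of Benamou's unknown $w=y+i\sigma p$ [3], the optimality system reads

$$-\varepsilon\Delta w+b\cdot\nabla\bar w-i\sigma w=f-i\sigma z.\tag{2}$$

Advection acts on the conjugate of $w$, so (2) is only real-linear.

Split $\Omega$ into non-overlapping subdomains $\Omega_j$ with outward normals $\mathbf n_j$, and put $\mathcal N_jw=\varepsilon\partial_{\mathbf n_j}w-\frac12(b\cdot\mathbf n_j)\bar w$. In this setting, the algorithm of Benamou and Després [3, 4] solves (2) in each $\Omega_j$ with the transmission conditions

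$$\mathcal N_jw_j^{n+1}+\ell w_j^{n+1}=-\mathcal N_{j'}w_{j'}^n+\ell w_{j'}^n\quad\text{on }\partial\Omega_j\cap\partial\Omega_{j'},\qquad \ell=re^{-i\varphi}.\tag{3}$$

For $b=0$ and two half-planes, Delourme, Halpern and Nguyen [9] found the best parameter $\ell^*=\sqrt{\omega_{\min}\omega_{\max}}$, where $\omega_{\min}$ and $\omega_{\max}$ are the values of the Dirichlet-to-Neumann symbol at the extreme frequencies. The convergence factor is then $1-O(h^{1/2})$ for mesh size $h$. They observed that their formula coincides with the one for a real scalar equation.

Later optimizations [6, 8, 10] also rest on Fourier analysis, as do those for scalar advection-diffusion with a constant flow [5, 11]. On general partitions, the rate $1-O(h^{1/2})$ is known for scalar diffusion [12, 20]. For advection-dominated control, a Robin-Robin preconditioner was proposed and tested in [2]. We know of no rate for (3) that is uniform in $\varepsilon$ for general flows.

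The purpose of this paper is to show that the coincidence noticed in [9] reflects a general principle, which needs neither Fourier analysis nor self-adjointness.

* For $\varphi=\pi/4$, algorithm (3) needs the same number of iterations, within a factor 4, as Lions' algorithm [16] for $\mathcal L+\sigma$ with parameter $r$ (Theorem 1). This holds for every partition and every discretization that is accretive on each subdomain.
* For a hybridized scheme on quasi-uniform meshes and polyhedral partitions, we give explicit substitutes for $\omega_{\min}$ and $\omega_{\max}$ (Theorem 2). For a fixed flow and partition, $O(1+\nu^{1/8}h^{-1/2})$ iterations halve the error, uniformly in $\varepsilon,\nu\in(0,1]$. Cross points, closed streamlines and tangencies are allowed.
* Gong, Kwok and Tan [13] proved that, for self-adjoint operators, the classical overlapping algorithm converges for (1) whenever it converges for the state equation. This is false with advection (Theorem 3).
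* On a square cut into four, the order in Theorem 2 cannot be improved by any constant $\ell$ with $0\le\varphi\le\pi/2$ (Theorem 4).

The shift $\mathcal L+\sigma$ also appears in the Schur complement preconditioner of Pearson and Wathen [18], which uses global solves inside a Krylov iteration. Our proof of Theorem 1 is related in spirit to Haraux's comparison of damped and undamped evolutions [14].

## 2 A general comparison result

We use the abstract form of Robin-Schwarz algorithms developed in [7, 19]. The data are:

* real Hilbert spaces $X$ (the product of the subdomain spaces) and $Y$ (the interface data);
* a bounded trace map $\gamma:X\to Y$, and an exchange operator $R=R^*=R^{-1}$ on $Y$;
* bounded bilinear forms $s,m,t$ on $X$, with $s,m$ symmetric and non-negative, $t$ skew-symmetric, and $e=s+\sigma m$ coercive.

The state operator is $s+t$, the mass form is $m$, and the global space is $X_0=\{v: R\gamma v=\gamma v\}$. For algorithm (3), $m$ is the $L^2$ product and

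$$s(y,v)=\sum_j\int_{\Omega_j}\varepsilon\nabla y\cdot\nabla v,\qquad t(y,v)=\frac12\sum_j\int_{\Omega_j}\big(v\,b\cdot\nabla y-y\,b\cdot\nabla v\big).$$

The space $Y$ is $\prod_jL^2(\partial\Omega_j\setminus\partial\Omega)$, with the inner product multiplied by $r$, and $R$ swaps the two sides of each interface.

All forms, including the inner product $(\cdot,\cdot)$ of $Y$, are extended *bilinearly* to the complexified spaces. We write $s[w]=s(w,\bar w)$, and likewise $m[w]$ and $e[w]$. The form associated with (2) is

$$A(w,v)=s(w,v)-i\sigma m(w,v)+t(\bar w,v).$$

Since $t(\bar w,\bar w)=0$, we have $A(w,\bar w)=s[w]-i\sigma m[w]$, whatever the advection.

Fix a relaxation parameter $\theta\in(0,1]$; algorithm (3) corresponds to $\theta=1$. The error of the algorithm for the control problem is propagated by the real-linear operator

$$T_\varphi x=(1-\theta)x+\theta R(2\gamma w-x),\qquad A(w,v)=e^{-i\varphi}(x-\gamma w,\gamma v)\quad\forall v.\tag{4}$$

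For $0\le\varphi\le\pi/2$, the real Lax-Milgram lemma gives a unique $w$, because

$$\operatorname{Re}\Big(e^{i\pi/4}\big(A(w,\bar w)+e^{-i\varphi}\|\gamma w\|^2\big)\Big)\ge e[w]/\sqrt2 .$$

The algorithms for the shifted state equation and for its adjoint act on real data:

$$T_\pm x=(1-\theta)x+\theta R(2\gamma y-x),\qquad e(y,v)\pm t(y,v)=(x-\gamma y,\gamma v)\quad\forall v.\tag{5}$$

We denote by $N(T)\in\mathbb N\cup\{\infty\}$ the least $n$ such that $\|T^n\|\le1/2$.

**Theorem 1** *Let $0<\varphi<\pi/2$, $\vartheta=\min(\varphi,\pi/2-\varphi)$ and $C_\varphi=\cot(\vartheta/2)$. For $x_\pm\in Y$, $x=e^{i\varphi/2}(x_++ix_-)$ and $n\ge1$, set*

$$D=\|x\|^2-\|T_\varphi^nx\|^2,\qquad D_0=\sum_\pm\big(\|x_\pm\|^2-\|T_\pm^nx_\pm\|^2\big).$$

*Then $C_\varphi^{-1}D_0\le D\le C_\varphi D_0$, and*

$$C_\varphi^{-1}\big(1-\|T_+^n\|^2\big)\le1-\|T_\varphi^n\|^2\le C_\varphi\big(1-\|T_+^n\|^2\big).\tag{6}$$

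*In particular $C_{\pi/4}=1+\sqrt2$, and*

$$\tfrac14N(T_+)\le N(T_{\pi/4})\le4N(T_+).\tag{7}$$

The constant does not depend on $n$. This matters for transport, where a single iteration may dissipate almost nothing.

*Proof.* Let $x,w$ be arbitrary and $x'=(1-\theta)x+\theta R(2\gamma w-x)$. Expanding the squares gives

$$\|x\|^2-\|x'\|^2=4\theta\operatorname{Re}(x-\gamma w,\gamma\bar w)+\tfrac{1-\theta}\theta\|x-x'\|^2.\tag{8}$$

The real part on the right equals $\cos\varphi\,s[w]+\sigma\sin\varphi\,m[w]$ for (4), and $e[y]$ for (5). Hence $T_\pm$ and $T_\varphi$, $0\le\varphi\le\pi/2$, have norm at most 1.

We rotate the iterates of (4) by *half* of the angle $\varphi$. Let $\xi^k=e^{-i\varphi/2}T_\varphi^kx$ and $\zeta^k=e^{-i\varphi/2}w^k$, where $w^k$ is the solution associated with $T^k_\varphi x$. Multiplying the variational equation in (4) by $e^{i\varphi/2}$, we get

$$e^{i\varphi}s(\zeta^k,v)+e^{i(\varphi-\pi/2)}\sigma m(\zeta^k,v)+t(\bar\zeta^k,v)=(\xi^k-\gamma\zeta^k,\gamma v).\tag{9}$$

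Next, combine the two real iterations into $\chi^k=T_+^kx_++iT_-^kx_-$, and their solutions into $\eta^k=y_+^k+iy_-^k$. Then $\chi^0=\xi^0$ and

$$s(\eta^k,v)+\sigma m(\eta^k,v)+t(\bar\eta^k,v)=(\chi^k-\gamma\eta^k,\gamma v).\tag{10}$$

The transport and interface terms have the same form in (9) and (10). Subtract the two equations and take $v=\bar\zeta^k-\bar\eta^k$, so that the transport term vanishes. Apply (8) to the difference of the two iterations and sum over $k$. This yields

$$\begin{aligned}-\|\xi^n-\chi^n\|^2=\sum_{k<n}\Big\{&4\theta\operatorname{Re}s\big(e^{i\varphi}\zeta^k-\eta^k,\bar\zeta^k-\bar\eta^k\big)\\&+4\theta\sigma\operatorname{Re}m\big(e^{i(\varphi-\pi/2)}\zeta^k-\eta^k,\bar\zeta^k-\bar\eta^k\big)\\&+\tfrac{1-\theta}\theta\big\|(\xi^k-\xi^{k+1})-(\chi^k-\chi^{k+1})\big\|^2\Big\}.\end{aligned}\tag{11}$$

Each of these $3n$ terms has the form $\operatorname{Re}\langle e^{i\alpha}\zeta-\eta,\zeta-\eta\rangle$, with a non-negative Hermitian form and $\cos\alpha\ge\sin\vartheta$. Put $P=\cos\alpha\,\langle\zeta,\zeta\rangle$, $Q=\langle\eta,\eta\rangle$ and $K^2=2+2/\sin\vartheta$. Since $|1+e^{i\alpha}|^2/\cos\alpha\le K^2$, this term satisfies

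$$P+Q-\operatorname{Re}\big((1+e^{i\alpha})\langle\zeta,\eta\rangle\big)\ge P+Q-K\sqrt{PQ}.$$

By (8), the numbers $P$ add up to $D$ and the numbers $Q$ add up to $D_0$. The left side of (11) is non-positive, so the Cauchy-Schwarz inequality gives $D+D_0\le K\sqrt{DD_0}$. Squaring,

$$D^2+D_0^2\le\frac2{\sin\vartheta}DD_0=(C_\varphi+C_\varphi^{-1})DD_0,$$

which is the first assertion.

The two maps $x\mapsto2\gamma y-x$ in (5) are adjoint to each other. Hence $T_-=RT_+^*R$ and $\|T_-^n\|=\|T_+^n\|$. Taking the infimum over $\|x\|=1$ gives (6).

Finally let $\varphi=\pi/4$. If one of the norms in (6) is at most $1/2$, the square of the other is at most $1-\frac34(\sqrt2-1)<2^{-1/2}$. Its fourth power is then less than $1/2$, which proves (7). ∎

**Remark 1** The constant $1+\sqrt2$ in the comparison of $D$ and $D_0$ is sharp. Take $X=Y=\mathbb R^2$, $s=y_1v_1$, $\sigma m=y_2v_2$, $t=y_2v_1-y_1v_2$, $\gamma=cI$, $R=I$ and $\theta=n=1$. After conjugating the second component, (9) and (10) have common eigenvectors, with eigenvalues $e^{i\pi/4}+c^2\pm i$ and $1+c^2\pm i$. On these vectors, $D/D_0\to\sqrt2\mp1$ as $c\to0$.

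**Remark 2** The transmission operator enters only through the inner product of $Y$. Variable Robin coefficients and symmetric positive Ventcel or non-local conditions are therefore covered, provided $R$ is an isometry. No bound of $t$ in terms of $e$ enters the constants. For instance, Theorem 1 applies to Schwarz waveform relaxation for the control of the heat equation with an initial condition, discretized by the implicit Euler scheme, uniformly in the time step. The analysis in [6] assumes periodicity in time.

## 3 An optimized parameter in the non-overlapping case

Let $\Omega$ be a polyhedron with two conforming, shape-regular, quasi-uniform simplicial meshes, of sizes $h\le H$. We assume that each $\Omega_j$ is a union of simplices of each mesh. The coarse mesh only describes the geometry, and every fixed polyhedral partition admits one. We denote the union of the interfaces by $\Gamma$. Integrals and $L^2$ norms on $\Gamma$ include both sides.

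We use a hybridized interior penalty scheme with upwinding (see [21]), of degree $k\ge1$. An element $y\in X$ consists of a polynomial $y$ of degree $k$ on each fine simplex $K$ and a polynomial $\hat y$ of degree $k$ on each fine face $F$. We require $\hat y=0$ on $\partial\Omega$, and faces in $\Gamma$ carry one copy of $\hat y$ for each side. On $\partial K$, write $[\![y]\!]=y-\hat y$ and $b_{\mathbf n}=b\cdot\mathbf n$. The form $m$ is the $L^2(\Omega)$ product, and $s,t$ are the sums of

$$\begin{aligned}s_K(y,v)&=\int_K\varepsilon\nabla y\cdot\nabla v+\int_{\partial K}\Big(\tau[\![y]\!][\![v]\!]-\varepsilon\,\partial_{\mathbf n}y\,[\![v]\!]-\varepsilon\,\partial_{\mathbf n}v\,[\![y]\!]\Big),\\ t_K(y,v)&=\frac12\int_K\big(v\,b\cdot\nabla y-y\,b\cdot\nabla v\big)+\frac12\int_{\partial K}b_{\mathbf n}(\hat yv-y\hat v).\end{aligned}$$

On a face $F$, the penalty is

$$\tau=\alpha_0\,\varepsilon/h+\tfrac12\max_F|b_{\mathbf n}|+\sigma h .$$

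The last term does not affect consistency. The constant $\alpha_0\ge1$ is fixed large enough that $s_K(y,y)\ge\frac12(\varepsilon\|\nabla y\|_K^2+\|\tau^{1/2}[\![y]\!]\|_{\partial K}^2)$. Then $e[y]$ is equivalent to $\sum_KE_K(y)$, where

$$E_K(y)=\varepsilon\|\nabla y\|_K^2+\|\tau^{1/2}[\![y]\!]\|^2_{\partial K}+\sigma\|y\|_K^2.$$

The space $Y$ consists of the face polynomials on $\Gamma$, with $\|x\|^2=r\|x\|_\Gamma^2$. We take $\gamma y=\hat y|_\Gamma$ and $\theta=1$, and $R$ swaps the two copies. From now on, the constants in $\lesssim$ depend only on $d$, $k$, $\alpha_0$ and the regularity of the two meshes.

Set

$$U=\|b\|_\infty+H\|\nabla b\|_\infty,\qquad V=U+\frac{U^2}{\sigma H},\qquad b_*=\inf_\Gamma|b_{\mathbf n}|,\qquad\delta=\min\Big(H,\ h+\sqrt{\varepsilon/\sigma}\Big),$$

and, with the convention $b_*^2/V=0$ if $b=0$,

$$\omega_{\min}=\sigma\delta+\frac{b_*^2}V,\qquad\omega_{\max}=\frac\varepsilon h+\sigma h+V.\tag{12}$$

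**Theorem 2** *Under the above assumptions, for all $\varepsilon,\nu,r>0$ and every divergence-free Lipschitz field $b$,*

$$N(T_{\pi/4})\lesssim\frac r{\omega_{\min}}+\frac{\omega_{\max}}r.\tag{13}$$

*The choice*

$$\ell=e^{-i\pi/4}\sqrt{\omega_{\min}\omega_{\max}}\tag{14}$$

*therefore gives $\|T_{\pi/4}^n\|\le2\exp\big(-cn\sqrt{\omega_{\min}/\omega_{\max}}\big)$ with $c\gtrsim1$.*

By (8), $e[w]\le\|x\|^2$, so the errors in the state and the control decay at the same rate. Substituting in (12), we obtain three consequences for the parameter (14).

1. For a fixed flow and partition, and $\varepsilon,\nu\le1$, we have $N\le C(1+\nu^{1/8}h^{-1/2})$. The order $h^{-1/2}$ of [9] thus persists as $\varepsilon\to0$.
2. If in addition $b_*>0$, then $N\le C(1+\varepsilon/h)^{1/2}$. For $\varepsilon\le h$, this bound is independent of $h$, $\varepsilon$ and $\nu$.
3. If $\varepsilon\le\sigma H^2$ and $U\le\sigma H$, then $N\lesssim(H/h)^{1/2}$ for any number of subdomains.

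The proof occupies the rest of this section. By Theorem 1 it suffices to bound $N(T_+)$, so all functions below are real. The difficulty is the advective flux $b_{\mathbf n}y$: near a cross point, a streamline may pass through a subdomain with almost no damping. We estimate this flux after summation over the iterations. The first tool is a weighted trace inequality.

**Lemma 1** *Let $h\le\kappa\le2H$, and let $\mu>0$ be Lipschitz with $|\nabla\mu|\lesssim\mu/\kappa$. For $y\in X$,*

$$\kappa\int_\Gamma\mu y^2\lesssim\int_\Omega\mu y^2+\kappa^2\|\mu\|_\infty\sum_K\Big(\|\nabla y\|_K^2+h^{-1}\|[\![y]\!]\|_{\partial K}^2\Big).$$

*The last term can be omitted if $\kappa\le2h$.*

*Proof.* On each $K$, $\mu$ is comparable to a constant. Hence $h\int_{\partial K}\mu y^2\lesssim\int_K\mu y^2$, which settles the case $\kappa\le2h$.

In general, apply to $g=\mu y^2$, on each coarse simplex $S$, the trace inequality for functions of bounded variation:

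$$\int_{\partial S}|g|\lesssim H^{-1}\int_S|g|+|Dg|(\operatorname{int}S).$$

Inside a fine simplex, $\kappa|\nabla g|\lesssim\mu y^2+\kappa^2\mu|\nabla y|^2$. Across a face between $K$ and $K'$,

$$\kappa|g_K-g_{K'}|\lesssim h\mu(y_K^2+y_{K'}^2)+\kappa^2h^{-1}\mu(y_K-y_{K'})^2.$$

The faces that contribute to $|Dg|$ are interior to a subdomain, where $y_K-y_{K'}=[\![y]\!]_K-[\![y]\!]_{K'}$. Summing gives the result. ∎

Take $\mu=1$ and $\kappa=\delta$. If $\delta>2h$, then $\sigma\delta^2\le4\varepsilon$. Thus in all cases

$$\sigma\delta\,\|y\|_\Gamma^2\lesssim e[y].\tag{15}$$

Suppose now that $\varepsilon<UH$, and let $\rho=h+\varepsilon/U\le2H$. We construct a bounded function that increases along the streamlines whenever they cross $\Gamma$. Multipliers proportional to $b\cdot\mathbf n$ come from kinetic trace theory [17], and projected weighted test functions are standard for discontinuous Galerkin methods [1].

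For each coarse face $\Phi\subset\Gamma$, let $\mathbf n_\Phi$ be a unit normal and $d_\Phi$ the signed distance to the hyperplane of $\Phi$, with $\nabla d_\Phi=\mathbf n_\Phi$. Put $\beta_\Phi=b\cdot\mathbf n_\Phi$ and $c_\Phi=(1-\operatorname{dist}(\cdot,\Phi)/H)_+$, and define

$$\psi=\sum_\Phi c_\Phi\beta_\Phi\arctan\frac{d_\Phi}\rho,\qquad\mu=\frac{U^2}H+\frac1\rho\sum_\Phi\frac{c_\Phi\beta_\Phi^2}{1+d_\Phi^2/\rho^2}.$$

The supports of the $c_\Phi$ have bounded overlap. Moreover $|\nabla(c_\Phi\beta_\Phi)|\lesssim U/H$ and $|\nabla(c_\Phi\beta_\Phi^2)|\lesssim U^2/H$. Differentiation therefore gives

$$|\psi|\lesssim U,\qquad\mu\lesssim\frac{U^2}\rho,\qquad|\nabla\psi|^2+|\nabla\mu|\lesssim\frac\mu\rho,\qquad|\mu-b\cdot\nabla\psi|\lesssim\frac{U^2}H.\tag{16}$$

On $\Gamma$ we have $b_{\mathbf n}^2\le\rho\mu$. If $\rho>2h$, then $\rho^2\|\mu\|_\infty\lesssim\rho U^2\le2\varepsilon U$. Lemma 1 with $\kappa=\rho$ thus yields

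$$\|b_{\mathbf n}y\|_\Gamma^2\lesssim\int_\Omega\mu y^2+U\,e[y].\tag{17}$$

Let $\Pi$ be the $L^2$ projection onto polynomials of degree $k$, taken separately on each simplex and each face.

**Lemma 2** *Assume $\varepsilon<UH$. For $y\in X$ and $v=(\Pi(\psi y),\Pi(\psi\hat y))$,*

$$\int_\Omega\mu y^2\le-4\big(e(y,v)+t(y,v)\big)+CV\,e[y],\qquad C\lesssim1.$$

*Proof.* Write $I_K=\int_K\mu y^2$, $I=\sum_KI_K$, $E_K=E_K(y)$ and $g=(\psi y,\psi\hat y)-v$. In $t(y,(\psi y,\psi\hat y))$ the face terms cancel, and $-\frac12\int_\Omega(b\cdot\nabla\psi)y^2$ remains. By (16),

$$\tfrac12I\le-\big(e(y,v)+t(y,v)\big)+|e(y,v)|+|t(y,g)|+CVe[y].\tag{18}$$

Let $o_K=h\|\nabla\psi\|_{L^\infty(K)}$. From (16) and the definition of $\rho$,

$$o_K\lesssim U,\qquad\frac\rho{h^2}\,o_K^2\|y\|_K^2\lesssim I_K,\qquad\frac\varepsilon{h^2}+\frac\tau h\lesssim\frac{U\rho}{h^2}+\sigma.\tag{19}$$

Let $\psi_K$ and $b_K$ be the values of $\psi$ and $b$ at the barycenter of $K$. On $K$ and on its faces, $v=\psi_Ky+v'$ with $v'=\Pi((\psi-\psi_K)y)$. Inverse inequalities give, for $F\subset\partial K$,

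$$\|v'\|_K+h\|\nabla v'\|_K\lesssim o_K\|y\|_K,\qquad\|[\![v']\!]\|_F\lesssim o_K\big(h^{-1/2}\|y\|_K+\|[\![y]\!]\|_F\big).$$

With (19), this implies $E_K(v)\lesssim U^2E_K+UI_K$. Hence

$$|e(y,v)|\lesssim Ue[y]+(UI\,e[y])^{1/2}.\tag{20}$$

Since $\operatorname{div}b=0$, an integration by parts gives

$$t_K(y,g)=\int_K(b\cdot\nabla y)\,g-\frac12\int_{\partial K}b_{\mathbf n}y\hat g-\frac12\int_{\partial K}b_{\mathbf n}[\![y]\!]g.\tag{21}$$

Both $g$ and $\hat g$ are orthogonal to polynomials of degree $k$. In the first two integrals we may therefore replace $b$ by $b-b_K$, which is $O(hU/H)$. As $\|g\|_K\lesssim U\|y\|_K$ and $\|\hat g\|_F\lesssim U\|\hat y\|_F$, these integrals are bounded by a multiple of

$$\frac{U^2}H\big(\|y\|_K^2+h\|[\![y]\!]\|^2_{\partial K}\big)\le VE_K,$$

where we used $\tau\ge\sigma h$.

In the third integral, $b_{\mathbf n}^2\le2\tau U$ and $\|g\|_{\partial K}^2\lesssim h^{-1}o_K^2\|y\|_K^2\lesssim I_K$. It is thus bounded by a multiple of $(UI_KE_K)^{1/2}$. Insert these bounds and (20) in (18). Young's inequality absorbs the square roots at the cost of $I/4$, and the lemma follows. ∎

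Let $x^n=T_+^nx^0$, and let $y^n$ be the corresponding solutions in (5). By (8),

$$\sum_{n\ge0}e[y^n]\le\tfrac14\|x^0\|^2.\tag{22}$$

**Lemma 3** *For all $\varepsilon>0$, $\ \sum_{n\ge0}\|b_{\mathbf n}y^n\|_\Gamma^2\lesssim V\|x^0\|^2$.*

*Proof.* If $\varepsilon\ge UH$, then

$$\frac{U^2}{\sigma\delta}\le\frac{U^2}{\sigma H}+\frac{U^2}{\sqrt{\varepsilon\sigma}}\le\frac{U^2}{\sigma H}+U\sqrt{\frac U{\sigma H}}\le2V,$$

and the claim follows from (15) and (22).

Otherwise, let $v^n$ be the test function of Lemma 2 for $y^n$. On each face $x^n-\hat y^n$ is a polynomial of degree $k$, and $\psi$ has the same value on both sides of $\Gamma$. Hence (5) gives

$$e(y^n,v^n)+t(y^n,v^n)=r\int_\Gamma\psi\,(x^n-\hat y^n)\hat y^n=\frac r4\int_\Gamma\psi\big((x^n)^2-(x^{n+1})^2\big).$$

These terms telescope, so their partial sums are $O(U\|x^0\|^2)$. We conclude with Lemma 2, (17) and (22). ∎

*Proof of Theorem 2.* Let $\lambda^n=r(x^n-\hat y^n)$. Testing (5) with a function supported on one copy of an interface face, we find

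$$\lambda^n=\Pi\big(\varepsilon\partial_{\mathbf n}y^n-\tau[\![y^n]\!]-\tfrac12b_{\mathbf n}y^n\big).\tag{23}$$

Since $\varepsilon/h+\tau\lesssim\omega_{\max}$, it follows that

$$\|\lambda^n\|_\Gamma^2\lesssim\omega_{\max}\,e[y^n]+\|b_{\mathbf n}y^n\|_\Gamma^2.$$

On $\Gamma$ we have $\omega_{\min}\lesssim\tau$, because $\sigma\delta\le\sigma h+\sqrt{\varepsilon\sigma}$ and $b_*^2/V\le b_*$. Writing $\hat y^n=y^n-[\![y^n]\!]$ and using (15), we obtain

$$\omega_{\min}\|\hat y^n\|_\Gamma^2\lesssim e[y^n]+V^{-1}\|b_{\mathbf n}y^n\|_\Gamma^2,$$

where the last term is absent if $b=0$. The norms $\|x^n\|$ are non-increasing, so (22) and Lemma 3 give

$$n\|x^n\|^2\le\sum_{n'<n}\Big(2r\|\hat y^{n'}\|_\Gamma^2+\frac2r\|\lambda^{n'}\|_\Gamma^2\Big)\lesssim\Big(\frac r{\omega_{\min}}+\frac{\omega_{\max}}r\Big)\|x^0\|^2.$$

The last factor in parentheses is $\gtrsim1$, since $\omega_{\min}\lesssim\omega_{\max}$. This bounds $N(T_+)$, and (7) gives (13). The decay estimate follows from $\|T^n\|\le2^{1-n/N(T)}$, which holds whenever $\|T\|\le1$. ∎

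## 4 Divergence in the overlapping case

The classical Schwarz algorithm exchanges the Dirichlet values of $y$ and $p$ between overlapping subdomains. For the scalar operators $\mathcal L$ and $\mathcal L+\sigma$ it converges by the maximum principle [15]. The following example shows that Theorem 1 has no counterpart for it.

**Theorem 3** *Let $\nu>0$, $\Omega=(0,5)$, $b=\sigma/\log2$, and*

$$\Omega_1=(0,2+L),\quad\Omega_2=(2,3-2L),\quad\Omega_3=(2+2L,3),\quad\Omega_4=(3-L,5).$$

*For every sufficiently small $L>0$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the parallel and the alternating classical Schwarz algorithms for (1) both have spectral radius greater than 1.*

*Proof.* After division by $b$, we may assume $b=1$ and $\sigma=\log2$. The real and imaginary parts $y,q$ of the error satisfy

$$-\varepsilon y''+y'+\sigma q=0,\qquad-\varepsilon q''-q'-\sigma y=0.$$

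The characteristic equation is $\varepsilon^2\lambda^4-\lambda^2+\sigma^2=0$. As $\varepsilon\to0$, two roots tend to $\pm\sigma$, and the other two are $\pm\lambda_1$ with $\varepsilon\lambda_1\to1$. On an interval $(\alpha,\beta)$, the first two give solutions that tend to $(1,\mp1)e^{\pm\sigma x}$. The others give the boundary layers

$$(1,o(1))\,e^{\lambda_1(x-\beta)},\qquad(o(1),1)\,e^{-\lambda_1(x-\alpha)}.$$

In this basis, the matrix of the four Dirichlet conditions tends to an invertible block triangular matrix, in which the layers contribute only to $y(\beta)$ and $q(\alpha)$. At interior points, the solution therefore tends to

$$y(x)=\frac{y(\alpha)\cosh\sigma(\beta-x)-q(\beta)\sinh\sigma(x-\alpha)}{\cosh\sigma(\beta-\alpha)},\qquad q(x)=\frac{y(\alpha)\sinh\sigma(\beta-x)+q(\beta)\cosh\sigma(x-\alpha)}{\cosh\sigma(\beta-\alpha)}.$$

For fixed $L$, the parallel iteration matrix thus has a limit. Its non-zero eigenvalues are those of its action on the values $Y_2,Y_3,Y_4$ of $y$ at the left endpoints and the values $Q_1,Q_2,Q_3$ of $q$ at the right endpoints. We have $\tanh\sigma=3/5$, $1/\cosh\sigma=4/5$ and $\tanh2\sigma=15/17$. As $L\to0$, this action tends to

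$$\begin{aligned}Y_2'&=-\tfrac{15}{17}Q_1,&Y_3'&=Y_2,&Y_4'&=\tfrac45Y_3-\tfrac35Q_3,\\Q_3'&=\tfrac{15}{17}Y_4,&Q_2'&=Q_3,&Q_1'&=\tfrac35Y_2+\tfrac45Q_2.\end{aligned}$$

By elimination, $\Lambda\ne0$ is an eigenvalue exactly when $Z=\Lambda^2$ satisfies

$$Z\big(Z+\tfrac9{17}\big)^2+\big(\tfrac{12}{17}\big)^2=0.$$

The left side equals $80/289$ at $Z=-1$ and tends to $-\infty$ as $Z\to-\infty$. Hence there is a root $Z<-1$. By continuity of eigenvalues, the parallel algorithm has an eigenvalue with $|\Lambda|>1$ when first $L$, and then $\varepsilon$, is small.

Finally, $\Omega_j$ exchanges data only with $\Omega_{j\pm1}$. If $(x_j)$ is an eigenvector of the parallel algorithm for $\Lambda$, then $(\Lambda^jx_j)$ is an eigenvector of the alternating algorithm for $\Lambda^2$. ∎

## 5 Illustration on the unit square

We end with an analytic example in which (14) is optimal up to a constant, from the diffusive to the advective regime. Cut $\Omega=(0,1)^2$ into four equal squares, and take $H=1/2$ and $b=(1,0)$. The mesh consists of squares of side $h$, each divided along a diagonal. For $\varepsilon,\nu\le1$, we have $\omega_{\min}=\sigma\delta$, and $\omega_{\max}$ is comparable to $1+\varepsilon/h+\sigma h$.

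**Theorem 4** *In this configuration, for the scheme of Section 3, all $\varepsilon,\nu\in(0,1]$, and every constant $\ell=re^{-i\varphi}$ with $r>0$ and $0\le\varphi\le\pi/2$,*

$$N(T_\varphi)\gtrsim\frac r{\omega_{\min}}+\frac{\omega_{\max}}r\ge2\sqrt{\frac{\omega_{\max}}{\omega_{\min}}}.$$

*Proof.* All spaces are complexified, and we may assume that $N=N(T_\varphi)$ is finite. Suppose that $A(w,v)=\int_\Gamma\lambda\hat v$ for all $v\in X$, with $\lambda\in Y$. Then $w$ is the solution in (4) for $x=\hat w+\lambda/\ell$, and $T_\varphi x=R(\hat w-\lambda/\ell)$. Since $\|T_\varphi\|\le1$, both $\hat w$ and $\lambda/\ell$ have norm at most $\|x\|$, and

$$\tfrac12\|x\|\le\|x-T_\varphi^Nx\|\le N\|x-T_\varphi x\|.$$

Therefore

$$\max\big(\|\hat w\|_\Gamma,\|\lambda\|_\Gamma/r\big)\le2N\,\big\|(I-R)\hat w+(I+R)\lambda/\ell\big\|_\Gamma.\tag{24}$$

We make two choices of $w$, using each time that $e[w]\le\sqrt2\,|A(w,\bar w)|$.

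*A slow mode on the horizontal interface.* Let $v_0\in X_0$ be the continuous piecewise linear interpolant of $x_1(1-x_1)(1-|x_2-\frac12|/\delta)_+$, with $\hat v_0=v_0$. Every triangle has a horizontal and a vertical side, so $|\partial_1v_0|\le1$ and $|\partial_2v_0|\le1/\delta$. As $\varepsilon\le4\sigma\delta^2$ and $\sigma\ge1$, we get

$$e[v_0]+\sigma^{-1}\|\partial_1v_0\|_\Omega^2\lesssim\sigma\delta.$$

Let $g=v_0$ on the horizontal interface and $g=0$ on the vertical one. Let $w\in X_0$ solve $A(w,v)=\int_\Gamma g\hat v$ for all $v\in X_0$. Then $(I-R)\hat w=0$ and $(I+R)\lambda=2g$. By (21) and skew-symmetry, $t(\bar w,v_0)=-\int_\Omega\bar w\,\partial_1v_0$. Hence

$$1\lesssim\int_\Gamma g\hat v_0=A(w,v_0)\lesssim(\sigma\delta\,e[w])^{1/2},\qquad e[w]\lesssim\|\hat w\|_\Gamma.$$

It follows that $\|\hat w\|_\Gamma\gtrsim1/\omega_{\min}$, and (24) gives $N\gtrsim r/\omega_{\min}$.

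*A jump on the vertical interface.* Let $J=-RJ\neq0$ be supported on one fine edge $F$ of the vertical interface, with zero mean on each side. Choose $w$ with $(I-R)\hat w=J$ and $A(w,v)=0$ for all $v\in X_0$. Then $(I+R)\lambda=0$ and $e[w]\lesssim\|\lambda\|_\Gamma\|J\|_\Gamma$.

The trace and Poincaré inequalities on the two triangles adjacent to $F$ give $(\varepsilon/h+\sigma h)\|J\|_\Gamma^2\lesssim e[w]$. Thus

$$\|\lambda\|_\Gamma\gtrsim(\varepsilon/h+\sigma h)\|J\|_\Gamma.$$

If $\varepsilon/h+\sigma h\le1$, then $\tau$ is comparable to 1 on $F$. As in (23), $\lambda=\varepsilon\partial_{\mathbf n}w-\tau[\![w]\!]\mp\frac12\bar w$ on the two sides of $F$. Consequently $\|J\|_\Gamma\lesssim\|\lambda\|_\Gamma+e[w]^{1/2}$, which implies $\|J\|_\Gamma\lesssim\|\lambda\|_\Gamma$.

In all cases $\|\lambda\|_\Gamma\gtrsim\omega_{\max}\|J\|_\Gamma$, and (24) gives $N\gtrsim\omega_{\max}/r$. ∎

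Theorem 4 concerns constant parameters. A modulus $r$ that varies along $\Gamma$ may do better for particular flows. For $\varphi=\pi/4$, Theorem 1 reduces that question, up to a factor 4, to the same question for the scalar operator $\mathcal L+\sigma$.
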